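# Trading Copies of a Quantum State for Bits of Its Classical Shadow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of copies needed for a classical shadow need not depend on the number $n$ of qubits, but the length of the record does. We ask how far extra copies can shorten that record. Consider predicting $M$ observables with $\|O\|_\infty\le1$ and $\operatorname{tr}(O^2)\le B$ to accuracy $\epsilon$, and put $s=\ln(2M)/\epsilon^2$. For adaptive single-copy measurements, the Clifford shadow is incompressible: the optimal length remains $\Theta(nBs)$ bits even with $2^{n/4}$ copies. For collective measurements on $N$ copies, the optimal length is $\Theta(nBs/\sqrt N)$, from the smallest feasible order of $N$ up to $N=B$. For pure states it is $\Theta((s+\sqrt{Bs})\ln(e+2^n/N))$ at every feasible order of $N$.

---

A classical shadow lets an experimenter measure a quantum state now and decide later which properties to examine. Huang, Kueng and Preskill [1] showed that $O(Bs)$ random Clifford measurements suffice for the task above. Each measurement returns $n$ bits, so the record occupies $O(nBs)$ bits.

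Much shorter records exist. Given the amplitudes of a pure state, a random-codebook argument going back to Raz [2] produces one with $O(\sqrt B)$ bits at fixed accuracy. Gosset and Smolin [3] gave a related construction based on stabilizer states. As noted in [1], such methods start from a complete classical description of the state. It is therefore natural to ask how many copies it takes to *learn* a short record, and what can be achieved with fewer.

The answer depends on how the copies are measured. If they are measured one at a time, even $2^{n/4}$ copies cannot shorten the Clifford shadow by more than a constant factor. If they are measured jointly, copies and bits can be exchanged at a polynomial rate. For pure states the exchange is only logarithmic. We prove matching upper and lower bounds in each case.

## Procedure

An encoder receives $N$ copies of an unknown state $\rho$ in dimension $d=2^n$ and stores $L$ classical bits. A predictor later receives these bits and a list $O_1,\dots,O_M$. It must estimate every $\operatorname{tr}(O_i\rho)$. As in communication complexity, the two share a random seed that is independent of $\rho$ and is not counted in $L$.

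Our collective protocol has three steps.

1. Attach an ancilla of dimension $r\approx3\sqrt N$ to each copy and make the copies bosonic. They now occupy a $d\times r$ array of modes.
2. Keep about $Bs/N$ random columns of the array. These contain about $Bs/\sqrt N$ particles.
3. Measure the kept columns by heterodyne detection, storing $O(n)$ bits per particle.

The predictor treats each kept column as a snapshot and applies median of means. A column carries the signal of about $\sqrt N$ particles, while its noise is comparable to that of one Clifford snapshot. More copies make the columns brighter, so fewer particles have to be recorded.

## Rigorous performance guarantees

**Theorem 1** (informal version). *The following lengths suffice.*

| Setting | Copies | Order of $L$ |
|---|---|---|
| Single-copy measurements | $Bs\lesssim N\le 2^n$ | $Bs\ln(e+2^n/N)$ |
| Collective measurements | $(Bs)^{2/3}\lesssim N\le B$ | $nBs/\sqrt N$ |
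| Collective measurements, pure states | $N\gtrsim s+\sqrt{Bs}$ | $(s+\sqrt{Bs})\ln(e+2^n/N)$ |

Each range begins at the known lower bound on the number of copies [1,4]. Supplementary Section 1 contains the precise statement, and Section 3 contains the protocols.

## Illustrative applications

*Fidelities.* Here $B=1$, and the optimal length is $\Theta(s\ln(e+2^n/N))$. Reducing the $\Theta(ns)$ bits of a Clifford shadow to $o(ns)$ takes $2^{n-o(n)}$ copies, even with collective measurements.

*Code spaces.* Suppose we want the weight of $\rho$ on subspaces of dimension $B=\mathrm{poly}(n)$, with $\epsilon$ and $M$ fixed. Any polynomial number of single-copy measurements needs $\Omega(nB)$ bits. A collective measurement on $O(B)$ copies needs only $O(n\sqrt B)$. Entanglement across copies thus saves classical memory as well as samples.

*Arbitrary bounded observables.* Take $B=2^n$, again with $\epsilon$ and $M$ fixed. A protocol with the optimal $\Theta(2^{2n/3})$ copies must store $\Omega(n2^{2n/3})$ bits. Reaching $O(n2^{n/2})$ bits takes $\Theta(2^n)$ copies. For mixed states, no protocol is close to optimal in both resources.

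## Matching information-theoretic lower bounds

**Theorem 2** (informal version). *The second and third lengths in Theorem 1 are optimal up to constant factors. The first is optimal among adaptive single-copy protocols when $N\le2^{n/4}$, and among all protocols when $B=1$.*

Ordinary communication lower bounds cannot give these results, because they also apply to an encoder who knows $\rho$. We show instead that a measurement on few copies uses its bits inefficiently. In our hard instances, about $n$ stored bits are needed for each useful bit of information about the state. The proofs are in Supplementary Sections 4 and 5.

## Outlook

For fixed $\epsilon$ and $M$, the theorems determine the optimal collective length as
$$L=\Theta\big(n\sqrt B+nB/\sqrt N\big)\qquad\text{for } B^{2/3}\lesssim N\le2^{0.99n}.$$
Two gaps remain. For mixed states with $s^2\lesssim B<N\le2^{0.99n}$, our upper and lower bounds differ by a factor $\sqrt s$. For large $B$, we have not determined when exponentially many single-copy measurements begin to help. We also make no claim about the running time of the protocols.

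---

# Supplementary information

## 1. General framework

### A. Detailed statement

Let $1\le B\le d$. An observable is *admissible* if $\|O\|_\infty\le1$ and $\|O\|_2^2=\operatorname{tr}(O^2)\le B$. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, we assume
$$\epsilon\le c_0,\qquad s\le c_0d$$
for a sufficiently small absolute constant $c_0$. In particular, $s$ and $d$ are large. Entropies are measured in nats.

**Definition 1.** An *$(N,L)$-protocol* consists of a random seed, a seed-dependent measurement of $\rho^{\otimes N}$ with at most $2^L$ outcomes, and a predictor. The predictor receives the seed, the outcome $Y$ and $M$ admissible observables. For every state and every list, all predictions must be $\epsilon$-accurate with probability at least $2/3$. The protocol is *single-copy* if $Y$ is a function of the outcomes of adaptively chosen POVMs on successive copies.

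Write $L_{\rm col}$, $L_{\rm sc}$ and $L_{\rm pure}$ for the least $L$ among all protocols, single-copy protocols, and protocols that need only succeed on pure states.

**Theorem 3** (detailed version of Theorems 1 and 2).

(a) *If $CBs\le\min(N,d)$, then $L_{\rm sc}=O(Bs\ln(e+d/N))$. If also $N\le d^{1/4}$, then $L_{\rm sc}=\Theta(nBs)$.*

(b) *If $C(Bs)^{2/3}\le N\le B$, then $L_{\rm col}=\Theta(nBs/\sqrt N)$.*

(c) *If $N\ge C(s+\sqrt{Bs})$, then $L_{\rm pure}=\Theta((s+\sqrt{Bs})\ln(e+d/N))$.*

Since $L_{\rm pure}\le L_{\rm col}\le L_{\rm sc}$, parts (a) and (c) settle the case $B=1$ in all three models.

### B. Standard tools

*Median of means.* Take $C(\sigma^2s+\ln(2M))$ independent samples of a variable with variance at most $\sigma^2$. Their median of means is within $\epsilon/2$ of the expectation, except with probability $1/(100M)$; see [1].

*Gaussian estimates.* A standard Gaussian vector or matrix has independent circular complex entries of variance one. For Hermitian $H$, Bernstein's inequality gives
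$$|g^\dagger Hg-\operatorname{tr}H|\le C(\|H\|_2\sqrt u+\|H\|_\infty u)$$
except with probability $2e^{-u}$. For large $p$ and $q\le p$, the singular values of a standard Gaussian $p\times q$ matrix are within $\sqrt q+\sqrt p/10$ of $\sqrt p$ with probability at least $0.999$. Its expected squared operator norm is at most $Cp$.

*Finitely many outcomes.* Every POVM on $\mathbb C^D$ with outcomes in a Euclidean space is a mixture of POVMs with at most $D^2$ outcomes [5]. If the seed selects the component, the outcome can be stored in $\lceil2\log_2D\rceil$ bits.

*Coherent states.* The Fock space of $m$ modes is $\bigoplus_k\mathrm{Sym}^k(\mathbb C^m)$. For $\alpha\in\mathbb C^m$, the coherent state is $|\alpha\rangle=e^{-|\alpha|^2/2}\bigoplus_k\alpha^{\otimes k}/\sqrt{k!}$. Counting its particles leaves a Poisson number of copies of $\alpha/|\alpha|$, with mean $|\alpha|^2$. For any contraction $A$, a loss channel maps $|\alpha\rangle$ to $|A\alpha\rangle$.

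Heterodyne detection of a state $\omega$ has outcome density $\pi^{-m}\langle\alpha|\omega|\alpha\rangle$. For Hermitian $H\prec\mathbb I$,
$$\mathbb E\,e^{\alpha^\dagger H\alpha}=\det(\mathbb I-H)^{-1}\operatorname{tr}\Big[\omega\bigoplus_k\big((\mathbb I-H)^{-1}\big)^{\otimes k}\Big].\tag{S1}$$
To check this, diagonalize $H$ and use the one-mode identity $\pi^{-1}\int e^{h|\alpha|^2}|\alpha\rangle\langle\alpha|\,d^2\alpha=\sum_k(1-h)^{-k-1}|k\rangle\langle k|$.

## 2. Related work

*Compressing a known state.* Short descriptions of known vectors are studied in [2,3,6], with lower bounds in [3,7,8]. These bounds do not involve a number of copies. For pure states at fixed accuracy, the order is $\sqrt B$. The lengths in Theorem 3 exceed this by a factor $n\sqrt B$ in part (a), and by up to $nB^{1/6}$ in part (b).

*Sample complexity.* Grier, Pashayan and Schaeffer [9] analyzed collective shadows of pure states. Their lower bound on copies proceeds by encoding the measurement outcome in a short message. Pelecanos, Spilecki and Wright [10] obtained the exponent $2/3$ for mixed states, and Svetlichnyy [4] proved the corresponding lower bound. These results optimize copies alone. To our knowledge, the optimal length as a function of the number of copies has not been studied.

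*Restricted outputs.* Harrow, Montanaro and Short [11] proved limitations on reducing the dimension of a single copy. Lowe and Nayak [12] considered single-copy tomography with few outcomes per measurement. We restrict only the final record, so the encoder may inspect all of its data before choosing what to keep.

*Techniques.* Our collective protocol starts from random purification [13], written in the explicit form of [14]. The use of an ancilla smaller than the rank is the quasi-purification idea of [15]. The saving in bits comes from subsampling the ancilla. Our pure-state protocol precedes the measurement of [9] by a random projection.

The lower bounds adapt the hidden random rotation of [1]. They use De Palma's entropy inequality [16] and follow Barnes, Han and Özgür [17] in bounding the Fisher information of a short message through posterior moments. Planted states whose rank is about $\sqrt N$ also appear in [4].

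## 3. Protocols and proofs of the upper bounds

Below, $C_1$ is a large constant, and the constant in the hypothesis on $N$ is large compared with $C_1$. An abort is recorded as one extra outcome. In each protocol the listed failure probabilities sum to less than $1/3$.

### A. Single-copy measurements

*Proof of the upper bound in Theorem 3(a).* By discarding copies, assume $N\le d$. The seed supplies $K=\lceil C_1Bsd/N\rceil\le d$ standard Gaussian vectors $g_i\in\mathbb C^d$. With probability at least $0.99$ they satisfy $\sum_ig_ig_i^\dagger\preceq9d\,\mathbb I$. Complete the operators $g_ig_i^\dagger/(9d)$ to a POVM by adding one outcome. Measure a Poisson number of copies with mean $N/2$, aborting if that number exceeds $N$. Store the number $k_i$ of occurrences of each outcome $i\le K$.

Put $\mu=N/(18d)$. Up to total variation distance $0.02$, the pairs $(g_i,k_i)$ are independent, and $k_i$ given $g_i$ is Poisson with mean $\mu\,g_i^\dagger\rho g_i$. The variables
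$$\mu^{-1}k_i\,(g_i^\dagger Og_i-\operatorname{tr}O)$$
then have mean $\operatorname{tr}(O\rho)$. By Cauchy–Schwarz, their second moment is
$$\mathbb E\big[\big((g^\dagger\rho g)^2+\mu^{-1}g^\dagger\rho g\big)(g^\dagger Og-\operatorname{tr}O)^2\big]\le CBd/N.$$
Median of means therefore predicts all $M$ observables.

By Markov's inequality, $\sum_ik_i\le m:=\lceil100\mu K\rceil=O(Bs)$ with probability at least $0.99$. Abort otherwise. There are at most $\binom{K+m}m\le(e+ed/N)^m$ possible records. ∎

### B. Collective measurements

*Proof of the upper bound in Theorem 3(b).* Put $r=\lceil3\sqrt N\rceil$ and $j=\lceil C_1Bs/N\rceil$. The hypothesis gives $C_1s\le j\le r\le4\sqrt B$.

*Making the copies bosonic.* Draw a Poisson variable $k$ with mean $N/2$, and abort if $k>N$. Let $\Pi_{\rm sym}$ project onto $\mathrm{Sym}^k(\mathbb C^d\otimes\mathbb C^r)$, and let $\Lambda$ be its partial trace over the ancillas. By Schur–Weyl duality, $\Lambda$ is a scalar on each isotypic component of $(\mathbb C^d)^{\otimes k}$. Its support projector $\Pi_r$ selects the Young diagrams with at most $r$ rows. Apply the operation
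$$\mathcal P(\sigma)=\Pi_{\rm sym}\big(\Lambda^{-1/2}\sigma\Lambda^{-1/2}\otimes\mathbb I\big)\Pi_{\rm sym}$$
to $\rho^{\otimes k}$, with inverses taken on the support. It succeeds with probability $\operatorname{tr}(\Pi_r\rho^{\otimes k})$, and we abort if it fails.

The number of rows is distributed as the length of the longest strictly decreasing subsequence of $k$ independent letters drawn from the spectrum of $\rho$ [18]. Failure thus has probability at most $\binom k{r+1}/(r+1)!\le(e^2/9)^r\le0.01$. Since $\Pi_r\rho^{\otimes k}\preceq\rho^{\otimes k}$, every $A\succeq0$ satisfies
$$\operatorname{tr}\big[\mathcal P(\rho^{\otimes k})(A\otimes\mathbb I)^{\otimes k}\big]=\operatorname{tr}\big[\Pi_r\rho^{\otimes k}A^{\otimes k}\big]\le(\operatorname{tr}\rho A)^k.\tag{S2}$$

*The record.* The seed selects columns $i_1,\dots,i_j$ independently and uniformly from $\{1,\dots,r\}$. Count the particles in these columns, and abort if there are more than $m=50jN/r$. This has probability at most $0.01$. Otherwise, heterodyne the selected columns. The measured space has dimension at most $(dj+1)^m$. By Section 1B, the outcome takes $O(mn)=O(nBs/\sqrt N)$ bits.

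For a column with outcome $x_i\in\mathbb C^d$, put $h_i=x_i^\dagger Ox_i-\operatorname{tr}O$. The prediction is the median of means of $(2r/N)h_{i_1},\dots,(2r/N)h_{i_j}$.

For the analysis, imagine counting the particles $k_i$ in every column and then heterodyning every column. The $h_i$ are invariant under phase rotations of individual columns, so the counting does not change their joint law.

*The mean of all columns.* Let $o=\operatorname{tr}(O\rho)$ and $|t|\le1/2$. Apply (S1) with $H=tO\otimes\mathbb I$, use (S2), and average over $k$. Restricting the expectation to success of $\mathcal P$, we get
$$\mathbb E\,e^{t\sum_ih_i}\le\frac{\exp\big(\frac N2(\operatorname{tr}[\rho(\mathbb I-tO)^{-1}]-1)\big)}{e^{rt\operatorname{tr}O}\det(\mathbb I-tO)^r}\le\exp\Big(\frac{tNo}2+t^2(rB+N)\Big).$$
Chernoff's bound shows that $|\frac2N\sum_ih_i-o|\le\epsilon/2$, except with probability
$$2\exp\Big(-\frac{\epsilon^2N^2}{64(rB+N)}\Big)\le\frac1{100M}.$$
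The last step uses $N^{3/2}\ge CBs$.

*The spread of the columns.* The output of $\mathcal P$ is invariant under a common unitary on the ancillas. Two given particles therefore both lie in a given column with probability at most $2/(r(r+1))$. It follows that
$$\mathbb E\sum_ik_i^2\le N/2+N^2/(2r)\le rB.$$
With probability at least $0.99$ we have $\sum_ik_i^2\le100rB$. This event does not depend on $O$.

Condition on such counts. For $t\in\mathbb R^r$ with $|t|\le1/2$, apply (S1) with $H=O\otimes\operatorname{diag}(t)$. On the sector with counts $k_i$, the operator in (S1) has norm at most $\prod_i(1-|t_i|)^{-k_i}$. Hence
$$\mathbb E\,e^{\langle t,h\rangle}\le\exp\big(B|t|^2+20|t|\sqrt{rB}\big).$$
Take $|t|=\frac14\sqrt{r/B}$, and let its direction range over a $\frac12$-net of size at most $5^r$. A union bound gives $|h|^2\le CrB$, except with probability $e^{-r}\le1/(100M)$.

*Conclusion.* Given $h$, the $j$ selected values are independent samples. On the events above, their mean is within $\epsilon/2$ of $o$, and their variance is at most $(2r/N)^2CB\le CB/N$. Since $j\ge C_1Bs/N\ge C_1s$, median of means adds error at most $\epsilon/2$, except with probability $1/(100M)$. A union bound over the list completes the proof. ∎

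### C. Pure states

*Proof of the upper bound in Theorem 3(c).* Put $m=\lceil C_1(s+\sqrt{Bs})\rceil$. We may assume $100m\le N\le d$. The seed supplies a Haar-random subspace $V$ of dimension $k=\lceil8md/N\rceil$. Test each copy of $\psi$ for membership in $V$. With probability at least $0.99$, at least $m$ copies pass.

Measure $m$ of them with the uniform POVM on $\mathrm{Sym}^m(V)$, whose elements are proportional to $|\phi\rangle\langle\phi|^{\otimes m}$. Storing $\phi$ takes $O(\ln\binom{k+m}m)=O(m\ln(e+d/N))$ bits.

Ignoring the abort, $a=|\langle\phi|\psi\rangle|^2$ is a product of independent $\mathrm{Beta}(k,d-k)$ and $\mathrm{Beta}(m+1,k-1)$ variables. Each has relative standard deviation at most $m^{-1/2}$. With probability at least $0.99$,
$$|a/\bar a-1|\le\epsilon/4,\qquad\text{where}\quad\bar a=\frac kd\cdot\frac{m+1}{m+k}\ge\frac m{2d}.$$
By unitary invariance, $\phi=\sqrt a\,\psi+\sqrt{1-a}\,\xi$ up to a phase, with $\xi$ uniform on the unit sphere of $\psi^\perp$.

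Let $O_0$ be the traceless part of $O$, and predict $\operatorname{tr}(O)/d+\langle\phi|O_0|\phi\rangle/\bar a$. Write $\xi$ as a normalized Gaussian vector and put $u=\ln(2M)$. With probability at least $0.99$, every observable in the list satisfies
$$|\langle\psi|O_0|\xi\rangle|\le C\sqrt{u/d},\qquad|\langle\xi|O_0|\xi\rangle|\le C(\sqrt{Bu}+u)/d.$$
The prediction error is then at most $\epsilon/2+C\sqrt{u/m}+C(\sqrt{Bu}+u)/m\le\epsilon$. ∎

## 4. Information-theoretic lower bound for single-copy measurements

### A. Description of the identification game

In all lower bounds we may assume that $M\ge2^8$ and that the success probability is at least $0.99$. To arrange this, repeat the protocol a constant number of times and take medians, querying observables separately if $M$ was smaller. This changes $N$, $L$ and $s$ by constant factors.

We correlate the state with an observable indexed by a parameter $\theta$. We hide $\theta$ at a uniformly random position among $M-1$ independent decoys drawn from a law $\pi$. Call the instance *separated* if the planted observable's expectation exceeds that of every decoy by more than $2\epsilon$. On a separated instance, accurate predictions reveal the hidden position. By averaging, we may fix the seed.

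**Lemma 1.** *Let $(\theta,Y)$ have law $P$. Suppose the hidden position can be recovered from $Y$ and the list with probability at least $1/2$. Then, for every law $Q$ of $Y$,*
$$D(P\|\pi\otimes Q)\ge\tfrac13\ln(2M).$$
*In particular, $I(\theta:Y)\ge\frac13\ln(2M)$ if $\theta$ has law $\pi$.*

*Proof.* Under $\pi\otimes Q$, the same rule succeeds with probability $1/M$. Data processing gives $D\ge\frac12\ln M-\ln2\ge\frac13\ln(2M)$. ∎

### B. Construction of the hard instance

The idea is that two independent measurement transcripts span almost orthogonal subspaces. Conditioning both on the same $L$-bit record raises their overlap only to about $L/n$. That overlap controls the information in the record.

Assume $Bs\le N\le Cd^{1/4}$. Put $b=\lfloor B\rfloor$ and $\eta=4\epsilon$. Let $T$ be a standard Gaussian $d\times b$ matrix, with law $\pi$. The planted observable is the projector onto the range of $T$, and the state is
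$$\rho=(1-\eta)\frac{\mathbb I}d+\eta\frac{TT^\dagger}{\|T\|_2^2}.$$

The planted expectation is at least $4\epsilon$. A decoy's expectation is a convex combination of $\mathrm{Beta}(b,d-b)$ variables. Its moment generating function at $d/2$ is therefore at most $2^b$, and it exceeds $\epsilon$ with probability at most $2^be^{-\epsilon d/2}$. Since $Bs\le Cd^{1/4}$, the instance is separated with probability at least $0.99$.

### C. Information-theoretic analysis

*Proof of the lower bound in Theorem 3(a).* Refine every POVM into rank-one elements. The transcript then determines unit vectors $\phi_1,\dots,\phi_N$. Let $Q$ be its law when the state is $\mathbb I/d$. Completeness of each POVM gives
$$\mathbb E_Q[\phi_i\phi_i^\dagger\mid\text{past}]=\mathbb I/d.\tag{S3}$$
The true law of $T$ and the transcript has density
$$\ell_0=\prod_i\big(1-\eta+\eta\kappa|T^\dagger\phi_i|^2/b\big),\qquad\kappa=bd/\|T\|_2^2,$$
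with respect to $\pi\otimes Q$.

*Orthogonalizing the transcript.* Apply Gram–Schmidt to obtain $e_1,\dots,e_N$, choosing any orthogonal unit vector at a degenerate step. Let $\Pi_i$ project onto the first $i$ of these vectors. Then $|e_i-\phi_i|^2\le2|\Pi_{i-1}\phi_i|^2$, and the right side has mean at most $2N/d$ by (S3). Define a law $P'$ by the density
$$\ell(T,e)=\prod_i\big(1-\eta+\eta|T^\dagger e_i|^2/b\big).$$

Under $P'$, the transcript has law $Q$. Given the transcript, the vectors $T^\dagger e_i$ are independent, and each is a mixture of a standard and a size-biased Gaussian. Thus $TT^\dagger$ has conditional mean at most $2b\,\mathbb I$, and $\|T\|_2^2$ is a mixture of Gamma variables with shapes between $bd$ and $bd+N$. Since $\eta\le1/2$,
$$\ln(\ell/\ell_0)\le\frac1b\sum_i|T^\dagger(e_i-\phi_i)|\,|T^\dagger(e_i+\phi_i)|+N|\kappa^{-1}-1|.$$
By Cauchy–Schwarz, the total variation distance between the two laws is at most
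$$\mathbb E_{P'}(\ln(\ell/\ell_0))_+\le CN^{3/2}/\sqrt d\le0.01.$$
So Lemma 1 applies to $P'$.

*Reduction to overlaps.* Put $f_y(T)=\mathbb E_Q[\ell(T,e)\mid Y=y]$. Lemma 1 and Jensen's inequality give
$$\tfrac13\ln(2M)\le\sum_yQ(y)\,\mathbb E_\pi[f_y\ln f_y]\le\sum_yQ(y)\ln\mathbb E_\pi f_y^2.\tag{S4}$$
We need the following estimate, proved at the end of this subsection.

**Lemma 2.** *If $e,e'$ are orthonormal $N$-tuples with span projectors $\Pi,\Pi'$, then*
$$\mathbb E_\pi[\ell(T,e)\ell(T,e')]\le\exp\big(2\eta^2\operatorname{tr}(\Pi\Pi')/b\big).$$

*Large overlaps are rare.* Fix a rank-$N$ projector $\Pi'$. By (S3), the event $|\Pi_{i-1}\phi_i|^2>1/2$ has conditional probability at most $2N/d$. Outside this event, $|\Pi'e_i|^2\le2|\Pi'(\mathbb I-\Pi_{i-1})\phi_i|^2$. Hence $|\Pi'e_i|^2$ lies in $[0,1]$ and has conditional mean at most $4N/d$. With $\beta=\ln(d/(4N^2))\ge n/4$,
$$\mathbb E_Q\,e^{\beta\operatorname{tr}(\Pi_N\Pi')}\le(1+4Ne^\beta/d)^N\le e.$$
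Conditioned on $Y=y$, this expectation is at most $e/Q(y)$.

Now expand $f_y^2$ using two independent transcripts conditioned on $Y=y$. Since $2\eta^2/b\le\beta$, Lemma 2 and Jensen's inequality yield
$$\ln\mathbb E_\pi f_y^2\le\frac{2\eta^2}{b\beta}\Big(1+\ln\frac1{Q(y)}\Big).$$
Substituting in (S4) gives $\ln(2M)\le C\epsilon^2(L+1)/(bn)$. Thus $L\ge cnBs$. ∎

*Proof of Lemma 2.* Put $W_{ij}=e_i^\dagger e_j'$, so that $\|W\|_\infty\le1$ and $\|W\|_2^2=\operatorname{tr}(\Pi\Pi')$. With $h_i=|T^\dagger e_i|^2-b$,
$$\ell(T,e)=\sum_{A\subseteq\{1,\dots,N\}}(\eta/b)^{|A|}\prod_{i\in A}h_i.$$

Wick's formula expresses $\mathbb E[\prod_Ah_i\prod_{A'}h_j'\,]$ as a sum over fixed-point-free permutations of $A\sqcup A'$. Each cycle contributes $b$ times the product of the inner products along it. By orthonormality, only permutations that alternate between $A$ and $A'$ survive. The expectation therefore vanishes unless $A=\{i_1,\dots,i_k\}$ and $A'=\{j_1,\dots,j_k\}$ have equal size. In that case it equals
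$$F(\mathbf i,\mathbf j)=\sum_{\sigma,\tau\in S_k}b^{\operatorname{cyc}(\sigma^{-1}\tau)}\prod_{t=1}^kW_{i_tj_{\tau(t)}}\overline{W_{i_tj_{\sigma(t)}}}.$$

The matrix $b^{\operatorname{cyc}(\sigma^{-1}\tau)}$ is the Gram matrix of the permutation operators on $(\mathbb C^b)^{\otimes k}$. So $F\ge0$ even when indices repeat, and summing over all tuples gives an upper bound. With $E=\eta^2W^\dagger W/b^2$, that bound is
$$\sum_k\frac{(\eta/b)^{2k}}{k!^2}\sum_{\mathbf i,\mathbf j}F(\mathbf i,\mathbf j)=\sum_k\frac1{k!}\sum_{\tau\in S_k}\ \prod_{\text{cycles }\zeta\text{ of }\tau}b\operatorname{tr}E^{|\zeta|}=\det(\mathbb I-E)^{-b}.$$
Since $\|E\|_\infty\le1/4$, this is at most $e^{2b\operatorname{tr}E}$. ∎

## 5. Information-theoretic lower bounds for collective measurements

### A. Proof idea and the case of fidelities

We give the encoder a coherent state, from which it can extract its $N$ copies. The following lemma limits both what it learns per stored bit and what it learns about any one direction. The proof is in Subsection D.

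**Lemma 3.** *Let $z\in\mathbb C^m$ be standard Gaussian, and let $\Phi$ be linear with $\|\Phi\|_\infty^2\le\nu$. Let $Y$ be the outcome of a finite POVM on $|\Phi z\rangle$. Then*

(i) $I(z:Y)\le2H(Y)/\ln(e+1/\nu)$;

(ii) $\mathbb E\exp(|v_Y^\dagger z|^2/2)\le2e^{m\nu}$ *for any family of unit vectors $v_y$.*

If particle counting gives fewer than $N$ copies, we output an extra symbol $\bot$. Hence $H(Y)\le L+1$. This event has probability at most $0.01$ when the mean particle number is at least $200N$. Throughout this section, $\eta=200\epsilon\le1/2$.

**Proposition 1.** *For every $B\ge1$, $L_{\rm pure}\ge cs\ln(e+d/N)$.*

*Proof.* For $x\in\mathbb C^{d-1}$, let $\psi_x$ be the normalization of $(\sqrt d,x)$. Take independent standard Gaussians $x,g$ and set $w=\eta x+\sqrt{1-\eta^2}\,g$. The state is $\psi_x$, and the planted observable projects onto $\psi_w$. Decoys use independent standard Gaussians in place of $w$. We have
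$$|\langle\psi_w|\psi_x\rangle|^2=\frac{|1+w^\dagger x/d|^2}{(1+|w|^2/d)(1+|x|^2/d)}.$$

Since $s\le c_0d$, Bernstein's inequality places all the normalized inner products and squared norms within $\eta/100$ of their means, with probability at least $0.99$. The mean of $w^\dagger x/d$ is $\eta(1-1/d)$ for the planted vector and zero for a decoy. The planted fidelity then exceeds every other by at least $\eta/4$.

Run the protocol on copies extracted from $|\sqrt\nu(\sqrt d,x)\rangle$, with $\nu=200N/d$. The first mode does not depend on $x$. Gaussian noise with correlation $\eta$ contracts relative entropy to the standard Gaussian by a factor $\eta^2$ [19]. Lemmas 1 and 3(i) therefore give
$$\tfrac13\ln(2M)\le I(w:Y)\le\eta^2I(x:Y)\le\frac{C\epsilon^2(L+1)}{\ln(e+d/N)}.\qquad∎$$

This proves Theorem 3(c) when $B\le Cs$. For the rest of part (c), assume $B\ge Cs$.

### B. Construction of the hard instance

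Take $r=\lceil\sqrt N\rceil$ for part (b), and $r=1$ for part (c). Choose an even integer $b$ with $cB\le b\le B/100$. In both cases $r\le b$ and $br\ge Cs$. For part (b) this holds because its hypothesis implies $B\ge cs^2$.

For $U\in\mathrm U(b)$, put $R_U=U\operatorname{diag}(\mathbb I_{b/2},-\mathbb I_{b/2})U^\dagger$ and $\Sigma_U=\mathbb I+\eta R_U$. Draw independently:

- a Haar-random $U$;
- a standard Gaussian $b\times r$ matrix $G$;
- a $d\times b$ matrix $T$ such that $\sqrt d\,T$ is standard Gaussian.

Define
$$Z=\Sigma_U^{1/2}G,\qquad X=TZ,\qquad\rho=XX^\dagger/\|X\|_2^2.$$
The matrix $X$ is Gaussian given $Z$, and it is also Gaussian given $(T,U)$. We will apply Lemma 3 in both ways.

Call $T$ *good* if its singular values lie in $[1/2,2]$. This has probability at least $0.99$. For good $T$ with pseudoinverse $T^+$, the observables $O_{U'}=\frac14(T^+)^\dagger R_{U'}T^+$ are admissible, and
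$$\operatorname{tr}(O_{U'}\rho)=\frac{\operatorname{tr}(R_{U'}ZZ^\dagger)}{4\|X\|_2^2}.$$
We plant $O_U$. The decoys use the same $T$ and independent Haar unitaries.

Haar measure on $\mathrm U(b)$, with the Hilbert–Schmidt metric, satisfies the logarithmic Sobolev inequality [20]
$$\mathbb E[p\ln p]-\mathbb E[p]\ln\mathbb E[p]\le\frac Cb\,\mathbb E\frac{|\nabla p|^2}p.\tag{S5}$$
Consequently, a $1$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-cbu^2}$.

We now check separation. The planted numerator has mean $\eta br$ and variance at most $Cbr$. Since $br\ge Cs$, with probability at least $0.99$ we have
$$\operatorname{tr}(R_UZZ^\dagger)\ge\tfrac34\eta br,\qquad\tfrac12br\le\|Z\|_2^2\le2br,\qquad\|Z\|_\infty^2\le Cb.$$
For such $Z$, a decoy numerator has mean zero and Lipschitz constant at most $2\|ZZ^\dagger\|_2\le Cb\sqrt r$. It exceeds $\eta br/4$ with probability at most $e^{-c\eta^2br}\le1/(100M)$. For good $T$ we also have $br/8\le\|X\|_2^2\le8br$. The gap is then at least $\eta/64>2\epsilon$.

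Give the encoder $|\sqrt\mu X\rangle$ on $dr$ modes, with $\mu=1600N/(br)$. It extracts $N$ particles and traces out their column indices, which leaves $\rho^{\otimes N}$. Fix a seed for which the hidden position is recovered with probability at least $0.9$.

### C. Information-theoretic analysis

**Step 1: the record contains little information.** Put $\mathcal I=I(U,G,T:Y)$. Since $Y$ depends only on $X$,
$$\mathcal I=I(X:Y)=I(Z:Y)+I(T:Y\mid Z).$$

Given $Z$, the law of $X$ is invariant under left multiplication by $\mathrm U(d)$. The average $N$-copy state thus commutes with all permutations and all $V^{\otimes N}$. By Schur–Weyl duality it is a mixture of normalized isotypic projectors, indexed by partitions of $N$ with at most $r$ rows. Hence $Y$ can be generated from $Z$ through a variable whose value is such a partition or $\bot$. There is one such partition when $r=1$, and there are at most $e^{3\sqrt N}$ in general. In both cases $I(Z:Y)\le3r+1$.

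For fixed $Z$, apply Lemma 3(i) to $\sqrt d\,T$ with
$$\nu=\frac{\mu\|Z\|_\infty^2}d=\frac{xN}{rd},\qquad x=\frac{1600\|Z\|_\infty^2}b.$$
We have $\mathbb Ex\le C$, and $\ln(e+a)\le(1+x)\ln(e+a/x)$ for all $a,x>0$. Therefore
$$\mathcal I\le3r+1+\frac{C(L+1)}{\ln(e+rd/N)}.\tag{S6}$$

**Step 2: identification forces a large posterior second moment.** The conditional success probability given $T$ is at least $1/2$ with probability at least $3/4$. By Markov's inequality, we can fix a good $T$ with this property for which also $I(U,G:Y)\le2\mathcal I$. All quantities below are conditional on this $T$.

Put $p_y(U)=\Pr[Y=y\mid U]$ and $\Gamma=\mathbb E[GG^\dagger\mid U,Y]$. Given $U$, the density of $Z$ is proportional to $\det(\Sigma_U)^{-r}\exp(-\operatorname{tr}Z^\dagger\Sigma_U^{-1}Z)$. Differentiating along a curve in $\mathrm U(b)$ gives, on the event $Y=y$,
$$\partial\ln p_y=\operatorname{tr}\big[\Sigma_U^{-1/2}(\partial\Sigma_U)\Sigma_U^{-1/2}(\Gamma-r\mathbb I)\big].$$
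Since $\|\partial\Sigma_U\|_2\le2\eta\|\partial U\|_2$ and $\Sigma_U\succeq\mathbb I/2$, we obtain $|\nabla\ln p_y|\le4\eta\|\Gamma-r\mathbb I\|_2$. Apply (S5) to each $p_y$ and sum over $y$. The left side becomes $I(U:Y)$, so Lemma 1 yields
$$bs\le C\,\mathbb E\|\Gamma-r\mathbb I\|_2^2.\tag{S7}$$

Let $\Delta=D(P_{G\mid U,Y}\|P_G)$, so that $\mathbb E\Delta=I(G:Y\mid U)\le2\mathcal I$. Let $\gamma_i$ be the eigenvalues of $\Gamma$. The posterior has nonnegative relative entropy to the Gaussian with independent columns of covariance $\Gamma/r$. Writing this out gives
$$\Delta\ge r\sum_i\varphi(\gamma_i/r),\qquad\varphi(x)=x-1-\ln x\ge\frac{(x-1)^2}{2\max(1,x)}.\tag{S8}$$
Consequently,
$$\|\Gamma-r\mathbb I\|_2^2\le2\max(r,\|\Gamma\|_\infty)\,\Delta.\tag{S9}$$

**Step 3: the lower bound in Theorem 3(b).** Here $r=\lceil\sqrt N\rceil$. We show that $N$ copies cannot make $\|\Gamma\|_\infty$ much larger than $r$.

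Fix $U$. The map $G\mapsto\sqrt\mu\,T\Sigma_U^{1/2}G$ has squared norm at most $\nu=6\mu$, and $b\nu\le CN/r\le Cr$. Thus $Y$ can be obtained by measuring $|\sqrt\nu G\rangle$. For a unit vector $u\in\mathbb C^r$, this state factors into $|\sqrt\nu Gu\rangle$ and a state independent of $Gu$. Let $v_y$ be a top eigenvector of $\Gamma$ for outcome $y$. Lemma 3(ii) gives
$$\mathbb E\exp(|v_Y^\dagger Gu|^2/2)\le2e^{Cr}.$$

There is a $\frac12$-net of at most $25^r$ unit vectors $u$, and $|G^\dagger v|\le2\max_u|v^\dagger Gu|$ over that net. Also $\|\Gamma\|_\infty=\mathbb E[|G^\dagger v_Y|^2\mid U,Y]$. Jensen's inequality and a sum over the net give
$$\mathbb E\exp(\|\Gamma\|_\infty/8)\le e^{Cr}.$$

Because $N\ge B^{2/3}$, we have $b\le e^{Cr}$. For a large constant $C'$, the event $\|\Gamma\|_\infty>C'r$ therefore contributes at most
$$b\,\mathbb E\big[\|\Gamma\|_\infty^2;\ \|\Gamma\|_\infty>C'r\big]\le1$$
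to the expectation in (S7). On the complementary event, use (S9). Together with (S6), this gives
$$bs\le Cr(\mathcal I+1)\le Cr^2+\frac{Cr(L+1)}{\ln(e+rd/N)}.$$
Since $r^2\le Cb$ and $s$ is large, the first term is at most $bs/2$. Finally, $rd/N\ge d/\sqrt N\ge c\sqrt d$. We conclude that $L\ge cnBs/\sqrt N$. ∎

**Step 4: the lower bound in Theorem 3(c).** Here $r=1$, so the states are pure. We modify the record after Step 1 and before fixing $T$.

Put $q_y(X)=\Pr[Y=y\mid X]$, $\bar q_y=\mathbb Eq_y(X)$ and $\iota=\ln(q_Y(X)/\bar q_Y)$. Since $\mathbb E\iota=\mathcal I$ and $\mathbb Ee^{-\iota}\le1$, we have $\mathbb E\iota_+\le\mathcal I+1$. Replace $Y$ by a new symbol $\star$ whenever $\iota>K:=100(\mathcal I+1)$. This costs at most $0.01$ in success probability.

The derivations of (S7)–(S9) use only that identification succeeds and that the record is generated from $X$. They therefore apply to the modified record, for any good $T$ with conditional success probability at least $1/2$.

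Given $U$ and an outcome $y\ne\star$, the posterior density of $G$ relative to its prior is at most $e^K\bar q_y/p_y(U)$. For $\star$, it is at most $1/p_\star(U)$. Hence $\mathbb Ee^\Delta\le e^K+1$, which implies $\mathbb E\Delta^2\le CK^2$.

Since $\varphi(x)\ge x/2-1$, equation (S8) gives $\|\Gamma\|_\infty\le2\Delta+2$. By (S7) and (S9),
$$bs\le C\,\mathbb E[\Delta(\Delta+1)]\le C(\mathcal I+1)^2.$$
Now (S6) with $r=1$ yields $L\ge c\sqrt{Bs}\,\ln(e+d/N)$. Combined with Proposition 1, this completes Theorem 3. ∎

### D. Proof of Lemma 3

By absorbing a loss channel into the POVM $\{F_y\}$, we may assume $\Phi=\sqrt\nu\,\mathbb I$. The average input is then the thermal state $\tau=(1-t)^mt^{\hat k}$, where $t=\nu/(1+\nu)$ and $\hat k$ counts particles. Put
$$p_y=\operatorname{tr}(F_y\tau),\qquad\omega_y=\tau^{1/2}F_y\tau^{1/2}/p_y,$$
so that $\sum_yp_y\omega_y=\tau$. Direct calculation gives
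$$\langle\alpha|\omega_y|\alpha\rangle=(1-t)^me^{-(1-t)|\alpha|^2}\langle\sqrt t\,\alpha|F_y|\sqrt t\,\alpha\rangle/p_y.$$
By Bayes' rule, the heterodyne distribution of $\omega_y$ is exactly the posterior of $\alpha=\sqrt{1+\nu}\,z$ given $Y=y$.

*Part (i).* Let $S$ be the von Neumann entropy. Let $\mathsf W$ be the Wehrl entropy, that is, the entropy of the heterodyne distribution relative to $d^{2m}\alpha/\pi^m$. Put $g(x)=(x+1)\ln(x+1)-x\ln x$ and $f=1+\ln(1+g^{-1})$. De Palma [16, Theorem 7] proved that every $m$-mode state satisfies
$$\mathsf W(\omega)\ge m\,f(S(\omega)/m),$$
with equality for $\tau$, whose entropy is $mg(\nu)$.

The derivative $f'(g(\nu))=[(1+\nu)\ln(1+1/\nu)]^{-1}$ increases with $\nu$, so $f$ is convex. Its tangent line at $g(\nu)$ gives
$$I(z:Y)=\mathsf W(\tau)-\sum_yp_y\mathsf W(\omega_y)\le\frac{S(\tau)-\sum_yp_yS(\omega_y)}{(1+\nu)\ln(1+1/\nu)}.$$
The numerator is at most $H(Y)$. The denominator is at least $\max\{1,\ln(1+1/\nu)\}\ge\frac12\ln(e+1/\nu)$.

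*Part (ii).* Put $h=1/(2+2\nu)$ and $x=(1-h)^{-1}\le2$. Equation (S1) with $H=hv_yv_y^\dagger$ bounds the conditional expectation by $x\operatorname{tr}(\omega_yx^{\hat k})$. Averaging over $y$ gives
$$x\operatorname{tr}(\tau x^{\hat k})=x\Big(\frac{1+2\nu}{1+\nu}\Big)^m\le2e^{m\nu}.\qquad∎$$
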